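\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Exponential stabilization of negative imaginary systems by positive networks of hybrid integrator-gain systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies positive networks of hybrid integrator-gain systems (HIGS). These have nonnegative weights on the input, on the output and between distinct elements, and they include cascades of any length. We show that every such network is nonlinear negative imaginary with an explicit nonnegative storage function. We then place one network in each channel of a minimal, strictly proper, linear negative imaginary (NI) plant without poles at the origin. For all positive integrator frequencies, the positive feedback loop is globally exponentially stable if and only if the largest eigenvalue of its DC loop gain is less than one. The same condition characterizes input-to-state stability under process disturbances and measurement noise. It also guarantees global asymptotic stability of the undisturbed loop when the sensors and actuators saturate.
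\end{abstract}

\section{INTRODUCTION}
A hybrid integrator-gain system (HIGS) integrates its input while its input-output pair lies inside a sector, and acts as a gain when integration would carry the pair outside \cite{Deenen2017}. It produces a continuous control signal with less phase lag than a linear integrator. HIGS elements serve as building blocks of larger filters, such as the low-pass filter of \cite{Eijnden2018} and the band-pass filter of \cite{Heertjes2019}, which contains two elements in series.

For general linear plants, sufficient conditions for closed-loop stability are available as frequency-domain inequalities \cite{Deenen2017,Eijnden2021} and as linear matrix inequalities \cite{Deenen2021}. Existence of solutions is studied in \cite{Deenen2021,Heemels2023}. Mode-by-mode analysis becomes difficult for larger controllers, since $N$ elements have up to $2^N$ modes.

Negative imaginary (NI) systems \cite{Lanzon2008,Petersen2010,Xiong2010} model flexible structures with collocated force inputs and position outputs. Their main attraction is a simple stability test. Under assumptions on the gains at infinity, a positive feedback loop of an NI system and a strictly NI system is stable exactly when the largest eigenvalue of the DC loop gain is below one. Nonlinear negative imaginary (NNI) systems were defined in \cite{Ghallab2018} by a dissipation inequality.

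Shi, Nikooienejad, Petersen and Moheimani \cite{Shi2022} connected the two subjects. They showed that a HIGS is NNI, and that for every minimal, strictly proper, single-input single-output NI plant there exists an asymptotically stabilizing HIGS \cite[Theorem 4]{Shi2022}. In \cite{Shi2023}, they extended this existence result to multivariable plants with one HIGS per channel, called a multi-HIGS. They also treated a cascade of two HIGS, whose NNI property is shown under the restriction $k_2\omega_1\le k_1\omega_2$ on the gains and integrator frequencies. Existence results for HIGS-based resonant controllers are given in \cite{ShiIRC}. The proofs of \cite[Theorem 4]{Shi2022}, \cite[Theorem 4]{Shi2023} and \cite[Theorem 2]{ShiIRC} impose a DC gain condition, take the integrator frequencies sufficiently small, and apply an invariance principle. They give no convergence rate or disturbance bound. Nonlinear plants are considered in \cite{ShiSwitch}, and sufficient conditions for asymptotic stability in discrete time are obtained in \cite{ShiDigital,Shi2026}.

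We replace the existence theorem of \cite{Shi2022} by a necessary and sufficient condition that holds for a much larger class of controllers. The plant is a minimal, strictly proper, multivariable NI system without poles at the origin, and it may be undamped. Each channel contains a \emph{positive network} of any number of HIGS (Definition~\ref{def:net}), with arbitrary positive integrator frequencies. The results are as follows.
\begin{enumerate}
\item Every positive network is NNI with a nonnegative storage function (Theorem~\ref{thm:nni}). In contrast, cascades of linear NI systems need not be NI.
\item The DC gain condition is equivalent to global exponential stability, and also to input-to-state stability (Theorem~\ref{thm:main}). The proof gives an explicit, though conservative, decay rate.
\item Under the same condition, the undisturbed loop remains globally asymptotically stable with saturating sensors and actuators (Theorem~\ref{thm:sat}).
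\end{enumerate}

Our closed-loop Lyapunov function has the usual NI form and reduces to that of \cite{Shi2022} for one element. The network storage function is an area determined by the curve that the output would follow if the input were removed instantly. Area constructions of this kind are known for counterclockwise hysteresis \cite{Angeli2006,Jayawardhana2012}. The step specific to HIGS networks is a monotonicity property of this curve. In place of an invariance principle, we show that the controller dissipates a definite amount of energy when its input moves away from zero, and that a slowly decaying plant output must change sign. Well-posedness is obtained from the reflection argument of Harrison and Reiman \cite{Harrison1981}.

Section~\ref{sec:pre} defines the systems under study. Section~\ref{sec:main} proves the dissipation and stability results. Section~\ref{sec:ex} applies them to a nanopositioner model, and Section~\ref{sec:con} closes the paper.

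{\bf Notation}: The relations $\preceq$ and $\succeq$ and the operations $|\cdot|$ and $\min$ act entrywise. Inequalities $\le$ and $>$ between symmetric matrices refer to definiteness. We write $a^+=\max\{a,0\}$, $\sgn(0)=0$, $\mathrm j=\sqrt{-1}$, and $\mathbf 1$ for the vector of ones. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|f\|_{[0,t]}$ is the essential supremum of $\|f\|$ on $[0,t]$. The largest eigenvalue is $\lambda_{max}$. AC means locally absolutely continuous, and a.e. means almost everywhere. We often use that the derivative of an AC function vanishes a.e. on its zero set.

\section{PRELIMINARIES}\label{sec:pre}
This section introduces the HIGS, networks of HIGS, and the facts about NI systems that we need.

\subsection{Hybrid Integrator-Gain System}
A HIGS \cite{Deenen2017} with input $v_i$, state and output $\xi_i$, gain $k_i>0$ and integrator frequency $\omega_i>0$ obeys
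\begin{equation}\label{eq:higs}
\mathcal H_i:\begin{cases}
\dot\xi_i=\omega_iv_i,&(v_i,\xi_i,\dot v_i)\in\mathcal F\setminus\mathcal F_2,\\
\xi_i=k_iv_i,&(v_i,\xi_i,\dot v_i)\in\mathcal F_2,
\end{cases}
\end{equation}
where
\begin{align*}
\mathcal F&=\{v_i\xi_i\ge\xi_i^2/k_i\},\\
\mathcal F_2&=\{\xi_i=k_iv_i,\ \omega_iv_i^2>k_iv_i\dot v_i\}.
\end{align*}
A solution consists of AC signals that satisfy the sector constraint $\mathcal F$ at all times and (\ref{eq:higs}) a.e. Initial states are always assumed to satisfy the sector constraint. The choice $\xi_i(0)=0$ does so for any input.

\subsection{Positive Networks of HIGS}
Connect $N$ elements to a scalar input $e$ and a scalar output $w$ through
\begin{equation}\label{eq:net}
v=be+M\xi,\qquad w=c^T\xi,
\end{equation}
where $b,c\in\mathbb R^N$ and $M\in\mathbb R^{N\times N}$. Let $K=\diag(k_i)$, $\Omega=\diag(\omega_i)$ and $L=K^{-1}-M$.

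\begin{definition}\label{def:net}
The network (\ref{eq:higs}), (\ref{eq:net}) is \emph{positive} if:
\begin{enumerate}
\item $b\succeq0$, $c\succeq0$, and $M_{il}\ge0$ for $i\ne l$;
\item $L$ is invertible and $L^{-1}\succeq0$;
\item $\gamma:=c^T\kappa>0$, where $\kappa:=L^{-1}b$.
\end{enumerate}
We call $\gamma$ its \emph{DC gain}. It is the gain obtained by replacing each $\mathcal H_i$ with $k_i$.
\end{definition}

If $M\succeq0$ and $KM$ has spectral radius below one, the second condition follows from $L^{-1}=\sum_{l\ge0}(KM)^lK$. It therefore holds for every acyclic network with nonnegative weights. The HIGS-based integral resonant controller of \cite[Section III]{ShiIRC} is the positive network with $N=1$, $b=c=1$ and $M<0$.

We record some standard properties of M-matrices \cite{Berman1994}. The vector $\pi=L^{-1}\mathbf 1$ has positive entries, and $L_{ii}\pi_i=1+\sum_{l\ne i}M_{il}\pi_l$. Hence $L_{ii}>0$, and
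\[
L=D(I-Q),\qquad D=\diag(L_{ii}),
\]
where $Q\succeq0$ is a strict contraction in the norm $\|z\|_\pi=\max_i|z_i|/\pi_i$. The off-diagonal entries of $-\Omega L$ are nonnegative, so $\exp(-\Omega Lt)\succeq0$ for $t\ge0$. Since $\Omega L\pi$ has positive entries, $-\Omega L$ is Hurwitz. Consequently,
\begin{equation}\label{eq:S}
S(h)=\int_0^hc^T\exp(-\Omega L\tau)\Omega b\,d\tau
\end{equation}
is analytic, nondecreasing, and tends to $\gamma$ as $h\to\infty$. It follows that $S(h)>0$ for every $h>0$.

We also allow static nonlinearities before and after the network:
\begin{equation}\label{eq:channel}
e=\psi(y),\qquad u=\phi(w).
\end{equation}

\begin{definition}\label{def:sat}
A function $\phi:\mathbb R\to\mathbb R$ is of \emph{saturation type} if it is nondecreasing and $1$-Lipschitz, $\phi(0)=0$, and there are $m\in(0,1]$ and $\delta\in(0,\infty]$ such that $\phi'\ge m$ a.e. on $(-\delta,\delta)$.
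\end{definition}

Examples are $\tanh$, clipping to any interval with $0$ in its interior, and the identity, for which $m=1$ and $\delta=\infty$. For finitely many such functions, we use common values of $m$ and $\delta$.

\subsection{Negative Imaginary Systems}
\begin{definition}\cite{Lanzon2008,Xiong2010}\label{def:ni}
A square, proper, real-rational $G(s)$ is NI if its poles are nonzero and lie in the closed left half-plane, $\mathrm j(G(\mathrm j\omega)-G(\mathrm j\omega)^*)\ge0$ whenever $\omega>0$ and $\mathrm j\omega$ is not a pole, and each pole $\mathrm j\omega_0$ with $\omega_0>0$ is simple, with the residue of $\mathrm jG$ there Hermitian and positive semidefinite.
\end{definition}

\begin{lemma}[NI Lemma \cite{Xiong2010}]\label{lem:ni}
Let $(A,B,C)$ be a minimal realization of a square, strictly proper $G(s)$. Then $G(s)$ is NI if and only if $A$ is invertible and some $Y=Y^T>0$ satisfies $AY+YA^T\le0$ and $B=-AYC^T$.
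\end{lemma}

\begin{definition}\label{def:nni}
A system with scalar input $e$ and output $w$ is \emph{NNI with a nonnegative storage function} if there is a function $V\ge0$ of its state that is AC along solutions and satisfies $\dot V\le e\dot w$ a.e.
\end{definition}

The definition in \cite{Ghallab2018,Shi2022} also asks that $V$ be positive definite and continuously differentiable. We neither claim nor need these two properties.

\section{MAIN RESULTS}\label{sec:main}
We first establish the dissipation properties of a positive network. We then characterize the stability of its interconnection with a linear NI plant.

\subsection{NNI Property of a Positive Network}
The first lemma describes the network in terms of the magnitudes of its signals.

\begin{lemma}\label{lem:mag}
Consider a positive network. Let $e$ and $\xi$ be AC, and set $\mu=|\xi|$ and $g=b|e|-L\mu$. Then $\xi$ is a solution for the input $e$ if and only if
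\begin{equation}\label{eq:sector}
\xi=\sgn(e)\mu,\qquad g\succeq0
\end{equation}
at all times and, for each $i$,
\begin{equation}\label{eq:rate}
\dot\mu_i\le\omega_i(g_i+\mu_i/k_i)\quad\text{a.e.},
\end{equation}
with equality a.e. on $\{g_i>0\}$. Every solution satisfies $\mu\preceq\kappa|e|$ and $|v|=b|e|+M\mu=g+K^{-1}\mu$.
\end{lemma}
\begin{proof}
The sector constraints read $\xi_i(be-L\xi)_i\ge0$. Suppose that they hold and that $e\ge0$. Write $\xi=\xi^+-\xi^-$. If $\xi_i<0$, then $(L\xi)_i\ge b_ie\ge0$ and $(L\xi^+)_i\le0$, so $(L\xi^-)_i\le0$. If $\xi_i\ge0$, then $\xi_i^-=0$, and again $(L\xi^-)_i\le0$. Since $L^{-1}\succeq0$, we get $\xi^-=0$. Now $g_i\ge0$ follows from the sector constraint if $\xi_i>0$, and from $(L\xi)_i\le0$ if $\xi_i=0$. The case $e\le0$ is symmetric, and both cases together give $\xi=0$ when $e=0$. This proves (\ref{eq:sector}). Conversely, (\ref{eq:sector}) directly implies the sector constraints and the last assertion of the lemma.

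Assuming (\ref{eq:sector}), we compare (\ref{eq:higs}) with (\ref{eq:rate}) and its equality condition.

\textit{\textbf{Case 1.}} $v_i=0$. Then $\xi_i=g_i=0$ and $\dot\xi_i=\dot\mu_i=0$ a.e., so both hold.

\textit{\textbf{Case 2.}} $v_i\ne0$ and $g_i>0$. Locally $\mu_i=\sgn(v_i)\xi_i$, so both say that $\dot\xi_i=\omega_iv_i$.

\textit{\textbf{Case 3.}} $v_i\ne0$ and $g_i=0$. Then $\xi_i=k_iv_i$ and $\dot\xi_i=k_i\dot v_i$ a.e. Thus (\ref{eq:higs}) says that either $v_i\dot\xi_i<\omega_iv_i^2$ or $\dot\xi_i=\omega_iv_i$. This is (\ref{eq:rate}).
\end{proof}

For $\lambda\ge0$ and $\mu\succeq0$, the map
\begin{equation}\label{eq:T}
\mathcal T_{\lambda,\mu}(z)=\min\{\mu,\ D^{-1}b\lambda+Qz\}
\end{equation}
preserves order and is a contraction in $\|\cdot\|_\pi$. Denote its fixed point by $r(\lambda,\mu)$, which is Lipschitz in $(\lambda,\mu)$. It can be read as the state magnitude left after $|e|$ is lowered instantly to $\lambda$. Iterating (\ref{eq:T}) shows that $z\preceq\mathcal T_{\lambda,\mu}(z)$ implies $z\preceq r(\lambda,\mu)$, and likewise with both inequalities reversed. Therefore,
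\begin{equation}\label{eq:greatest}
r(\lambda,\mu)\text{ is the greatest }z\text{ with }z\preceq\mu,\ Lz\preceq b\lambda.
\end{equation}
In particular, $0\preceq r(\lambda,\mu)\preceq\kappa\lambda$, and $r(\lambda,\mu)=\mu$ whenever $L\mu\preceq b\lambda$.

The states themselves can decrease when $|e|$ does. The next lemma shows that $r$ cannot decrease while $|e|$ stays above the level $\lambda$.

\begin{lemma}\label{lem:mono}
Consider a solution of a positive network with $|e|\ge\lambda\ge0$ on $[s,t]$. Then $r(\tau):=r(\lambda,\mu(\tau))$ is entrywise nondecreasing on $[s,t]$, and
\begin{equation}\label{eq:growth}
r(t)-r(s)\succeq\int_0^{t-s}\!\!\exp(-\Omega L\tau)\Omega\,d\tau\,\big(b\lambda-Lr(s)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $z_i=\min_{[s,t]}\mu_i$ and $\zeta=D^{-1}b\lambda+Qz$. On $[s,t]$, we have
\[
g=D\big(D^{-1}b|e|+Q\mu-\mu\big)\succeq D(\zeta-\mu).
\]
By Lemma~\ref{lem:mag}, $\dot\mu_i\ge0$ a.e. on $\{\mu_i<\zeta_i\}$. Hence $\min\{\mu_i,\zeta_i\}$ is nondecreasing, which gives $z\succeq\mathcal T_{\lambda,\mu(s)}(z)$. Thus $\mu(t)\succeq z\succeq r(s)$. Since also $Lr(s)\preceq b\lambda$, (\ref{eq:greatest}) yields $r(t)\succeq r(s)$. The same argument applies on every subinterval.

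The function $r(\cdot)$ is AC. Put $f=b\lambda-Lr\succeq0$. Where $f_i=0$, monotonicity gives $\dot r_i\ge\omega_if_i$ a.e. Where $f_i>0$, the fixed point equation forces $r_i=\mu_i$, so
\[
g_i-f_i=b_i(|e|-\lambda)+\sum_{l\ne i}M_{il}(\mu_l-r_l)\ge0.
\]
Equality then holds in (\ref{eq:rate}), and $\dot r_i=\dot\mu_i\ge\omega_if_i$ a.e. on this set. We have shown that
\[
\dot r\succeq-\Omega L\big(r-r(s)\big)+\Omega f(s)\quad\text{a.e.}
\]
Since $\exp(-\Omega L\tau)\succeq0$, variation of constants gives (\ref{eq:growth}).
\end{proof}

Now include (\ref{eq:channel}), with $\phi$ and $\psi$ of saturation type. For real $\lambda$ and $y$, define
\begin{align*}
U(\lambda,\xi)&=\phi\big(\sgn(\lambda)\,c^Tr(|\psi(\lambda)|,|\xi|)\big),\\
\Psi(y,\xi)&=\int_0^yU(\lambda,\xi)\,d\lambda .
\end{align*}
Because $r(0,\mu)=0$, the function $U$ is Lipschitz, and so $\Psi$ is locally Lipschitz. Also, $0\le\lambda U(\lambda,\xi)\le\gamma\lambda^2$. Along solutions $U(y,\xi)=u$, and hence
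\begin{equation}\label{eq:bounds}
0\le yu\le\gamma y^2,\quad |u|\le\gamma|y|,\quad 0\le\Psi\le\tfrac12\gamma y^2.
\end{equation}
The energy dissipated on $[s,t]$ is defined as
\[
E(s,t)=\Psi(y(t),\xi(t))-\Psi(y(s),\xi(s))-\int_s^tu\dot y\,d\tau .
\]

\begin{theorem}\label{thm:nni}
Consider a positive network with (\ref{eq:channel}), where $\phi$ and $\psi$ are of saturation type and $y$ is AC. If the number $a$ lies in the closed interval between $0$ and $y(\tau)$ for all $\tau\in[s,t]$, then
\begin{equation}\label{eq:diss}
E(s,t)\ge\Psi(a,\xi(t))-\Psi(a,\xi(s)).
\end{equation}
In particular, $E(s,t)\ge0$ always. Moreover, the network (\ref{eq:higs}), (\ref{eq:net}) is NNI from $e$ to $w$ with the nonnegative storage function
\begin{equation}\label{eq:V}
V(\xi)=\int_0^\infty c^T\big(|\xi|-r(\lambda,|\xi|)\big)\,d\lambda\ \ge\ \frac{w^2}{2\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
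The function $F(\tau)=\int_a^{y(\tau)}U(\lambda,\xi(\tau))\,d\lambda$ is AC. Take $s\le\tau<\tau'\le t$, and let $a'$ be the point of $y([\tau,\tau'])$ closest to zero. Then $a$ lies between $0$ and $a'$, and
\begin{align*}
F(\tau')-F(\tau)={}&\int_a^{a'}\big[U(\lambda,\xi(\tau'))-U(\lambda,\xi(\tau))\big]d\lambda\\
&+\int_{a'}^{y(\tau')}U(\lambda,\xi(\tau'))\,d\lambda\\
&-\int_{a'}^{y(\tau)}U(\lambda,\xi(\tau))\,d\lambda .
\end{align*}
For $\lambda$ between $0$ and $a'$, we have $|e|\ge|\psi(\lambda)|$ on $[\tau,\tau']$. By Lemma~\ref{lem:mono}, $\sgn(\lambda)U(\lambda,\xi(\cdot))$ is nondecreasing there. The first integral is therefore nonnegative, whatever the sign of $a'$.

Suppose that $y$ is differentiable at $\tau$, and let $\tau'\downarrow\tau$. The other two integrals are over intervals of length $O(\tau'-\tau)$, on which the integrands equal $u(\tau)+o(1)$. Together they contribute $u(\tau)(y(\tau')-y(\tau))+o(\tau'-\tau)$. Thus $\dot F\ge u\dot y$ a.e., and integration gives (\ref{eq:diss}). The choice $a=0$ gives $E\ge0$.

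For the last claim, take $\phi$ and $\psi$ to be the identity. The integrand in (\ref{eq:V}) vanishes for $\lambda\ge|e|$, so $V=ew-\Psi(e,\xi)$ along solutions. Then $\dot\Psi\ge w\dot e$ gives $\dot V\le e\dot w$. Finally, the integrand is at least $(|w|-\gamma\lambda)^+$, which proves the lower bound.
\end{proof}

For a single HIGS, $r(\lambda,\mu)=\min\{\mu,k_1\lambda\}$, and (\ref{eq:V}) is the storage function $\xi^2/(2k_1)$ of \cite{Shi2022}.

A network can stay in the gain mode and dissipate nothing while its input oscillates around a nonzero value. The following lemma shows that it must dissipate when the input starts from zero.

\begin{lemma}\label{lem:cross}
In the setting of Theorem~\ref{thm:nni}, choose $\beta>0$ such that
\begin{equation}\label{eq:beta}
4L_{ii}\omega_i(b+|M|\kappa)_i\le\beta b_i\quad\text{whenever }b_i>0.
\end{equation}
Let $\eta,T,\Lambda>0$ with $\max\{1,\gamma\}\eta\le\delta$, and set
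\begin{equation}\label{eq:etah}
\eta_1=m\eta\exp(-\beta T),\qquad h=\eta_1/(4\Lambda).
\end{equation}
Suppose that $|\dot y|\le\Lambda$ a.e. on $[0,T+h]$, and that $y(s)=0$ and $|y(t)|\ge\eta$ for some $0\le s<t\le T$. Then
\[
E(0,T+h)\ge mS(h)\eta_1^2/8 .
\]
\end{lemma}
\begin{proof}
We may take $t$ to be the first time after $s$ at which $|y|=\eta$. Then $|e|\le\eta$ on $[s,t]$ and $|e(t)|\ge m\eta$. Let $t_*$ maximize $|e(\tau)|\exp(-\beta\tau)$ on $[s,t]$, and put $\varepsilon=|e(t_*)|$. This choice gives
\[
\eta_1\le\varepsilon\le\eta,\qquad\int_s^{t_*}|e|\,d\tau\le\varepsilon/\beta .
\]
By Lemma~\ref{lem:mag}, $\mu(s)=0$ and $\dot\mu\preceq\Omega(b+|M|\kappa)|e|$. If $b_i>0$, then (\ref{eq:beta}) yields $(L\mu(t_*))_i\le L_{ii}\mu_i(t_*)\le b_i\varepsilon/4$. If $b_i=0$, then $(L\mu(t_*))_i\le0$ by (\ref{eq:sector}). Hence $L\mu(t_*)\preceq b\varepsilon/4$. For $\lambda\ge\varepsilon/4$, it follows that $r(\lambda,\mu(t_*))=\mu(t_*)$ and
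\[
b\lambda-Lr(\lambda,\mu(t_*))\succeq(\lambda-\varepsilon/4)b .
\]

On $[t_*,t_*+h]$, we have $|e|\ge\varepsilon-\Lambda h\ge3\varepsilon/4$. For $0\le\lambda\le3\varepsilon/4$, Lemma~\ref{lem:mono} and (\ref{eq:S}) give
\begin{align*}
P(\lambda)&:=c^T\big[r(\lambda,\mu(t_*+h))-r(\lambda,\mu(t_*))\big]\\
&\ \ge(\lambda-\varepsilon/4)^+S(h).
\end{align*}
Let $a$ be the number of least modulus that has the sign of $y(t_*)$ and satisfies $|\psi(a)|=3\varepsilon/4$. It lies between $0$ and $y(\tau)$ throughout $[t_*,t_*+h]$, so (\ref{eq:diss}) applies. The arguments of $\phi$ in $\Psi(a,\cdot)$ have modulus at most $\gamma\eta\le\delta$. Therefore,
\begin{align*}
E(t_*,t_*+h)&\ge m\Big|\int_0^aP(|\psi(\lambda)|)\,d\lambda\Big|\\
&\ge m\int_0^{3\varepsilon/4}P(\lambda)\,d\lambda\ge mS(h)\varepsilon^2/8,
\end{align*}
where the second inequality uses $0\le\psi'\le1$ and a change of variable. The claim follows because $E$ is nonnegative and additive over adjacent intervals.
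\end{proof}

\subsection{Stability of the Closed-loop Interconnection of a Linear NI System and Positive Networks}
Let $G(s)$ be a strictly proper $p\times p$ NI transfer matrix with a minimal realization $(A,B,C)$ of order $n\ge1$. For $j=1,\dots,p$, channel $j$ contains a positive network with state $\xi^j$, input $e_j$, output $w_j$ and DC gain $\gamma_j$. The networks may all be different, and $\xi$ now denotes their stacked state. The closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
\dot x&=Ax+Bu+d,& y&=Cx,\\
e_j&=\psi_j(y_j+\nu_j),& u_j&=\phi_j(w_j).
\end{align}
\end{subequations}
Here $\phi_j$ and $\psi_j$ are of saturation type, the disturbance $d$ is measurable and locally bounded, and the noise $\nu$ is AC. Define
\[
\Gamma=\diag(\gamma_1,\dots,\gamma_p),\qquad\sigma=\lambda_{max}(G(0)\Gamma).
\]

\begin{lemma}\label{lem:wp}
The system (\ref{eq:loop}) has a unique solution on $[0,\infty)$ from each initial state that satisfies the sector constraints. For each $T>0$, there is $H_T$ such that any two solutions satisfy, for $t\le T$,
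\begin{align*}
\|x(t)-\tilde x(t)\|\le H_T\big(&\|x(0)-\tilde x(0)\|+\big\||\xi(0)|-|\tilde\xi(0)|\big\|\\
&+\|d-\tilde d\|_{[0,t]}+\|\nu-\tilde\nu\|_{[0,t]}\big).
\end{align*}
\end{lemma}
\begin{proof}
We use Skorokhod's lemma \cite[Lemma 3.6.14]{Karatzas1991}. For a continuous scalar function $f$ with $f(0)\le0$, it states that $z(t)=\max_{\tau\le t}f(\tau)^+$ is the only continuous nondecreasing function with $z(0)=0$ and $z\ge f$ that increases only where $z=f$.

Consider one channel and drop its index. Given continuous $e$ and $q$ with $Lq(0)\preceq b|e(0)|$, we seek a continuous nondecreasing $z$ with $z(0)=0$ such that $g:=b|e|-L(q-z)\succeq0$ and $z_i$ increases only where $g_i=0$. With $f=D^{-1}(Lq-b|e|)$, these conditions are equivalent to
\begin{equation}\label{eq:refl}
z_i(t)=\max_{\tau\le t}\big(f(\tau)+Qz(\tau)\big)_i^+,\quad i=1,\dots,N.
\end{equation}
As in \cite{Harrison1981}, the right side is a contraction in $\sup_{[0,T]}\|\cdot\|_\pi$. So $z$ exists, is unique, and is a causal function of $(e,q)$ that is Lipschitz in the supremum norm. For $s<t$, (\ref{eq:refl}) also gives
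\[
z_i(t)-z_i(s)\le\max_{\tau\in[s,t]}\big(f_i(\tau)-f_i(s)\big)+\big(Q(z(t)-z(s))\big)_i .
\]
If $f$ is AC, then $0\preceq z(t)-z(s)\preceq(I-Q)^{-1}\int_s^t|\dot f|\,d\tau$, so $z$ is AC.

Now replace each network in (\ref{eq:loop}) by (\ref{eq:refl}) and
\begin{gather*}
\dot q=\Omega\big|\,b|e|+M\mu\,\big|,\qquad q(0)=|\xi(0)|,\\
\mu=q-z,\qquad\xi=\sgn(e)\min\{|\mu|,\kappa|e|\}.
\end{gather*}
Here $\xi_i$ is the projection of $\kappa_ie$ onto $[-|\mu_i|,|\mu_i|]$, which is Lipschitz in $(e,\mu)$. We obtain a differential equation for $x$ and the vectors $q$ whose right side is causal and globally Lipschitz in the supremum norm. Picard iteration gives a unique global solution, and Gronwall's inequality gives the stated estimate.

By Lemma~\ref{lem:mag}, every solution of (\ref{eq:loop}) solves this equation with $\mu=|\xi|$. For the converse, we show that $\mu\succeq0$. Let $\chi=\max_i(-\mu_i/\pi_i)$. If $\chi>0$ and $i$ attains the maximum, then $(L\mu)_i\le-\chi(L\pi)_i<0$. Thus $g_i>0$ and $\dot\mu_i=\dot q_i\ge0$. It follows that $\dot\chi\le0$ a.e. on $\{\chi>0\}$. Since $\chi(0)\le0$, we get $\mu\succeq0$. Also, $g\succeq0$ gives $\mu\preceq\kappa|e|$, so $|\xi|=\mu$ and $\dot q=\Omega(g+K^{-1}\mu)$. The conditions of Lemma~\ref{lem:mag} therefore hold.
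\end{proof}

From now on, we use the coordinates $Y^{-1/2}x$, with $Y$ from Lemma~\ref{lem:ni}. In these coordinates,
\[
A+A^T\le0,\quad B=-AC^T,\quad G(0)=CC^T,
\]
and $\sigma=\lambda_{max}(C^T\Gamma C)$. Let $\Psi_j$, $E_j$ and $S_j$ belong to channel $j$, and define
\[
W=\tfrac12\|x\|^2-\sum_{j=1}^p\Psi_j(y_j,\xi^j).
\]
For any value of $\sigma$, (\ref{eq:bounds}) gives
\begin{equation}\label{eq:Wb}
\tfrac12(1-\sigma)\|x\|^2\le W\le\tfrac12\|x\|^2 .
\end{equation}
If $d=0$ and $\nu=0$, then $\dot x=A(x-C^Tu)$, and so
\[
x^T\dot x-u^T\dot y=(x-C^Tu)^TA(x-C^Tu)\le0 .
\]
Integrating and using Theorem~\ref{thm:nni}, we obtain
\begin{equation}\label{eq:Wd}
W(t)-W(s)\le-\sum_{j=1}^pE_j(s,t)\le0,\qquad s\le t.
\end{equation}

\begin{lemma}\label{lem:decay}
Suppose that $\sigma<1$, $d=0$ and $\nu=0$. For every $\bar R>0$, there is $\alpha>0$ such that all solutions of (\ref{eq:loop}) with $2W(0)\le(1-\sigma)\bar R^2$ satisfy
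\begin{equation}\label{eq:decay}
\|x(t)\|\le\sqrt{\frac2{1-\sigma}}\,\exp(-\alpha t)\|x(0)\|,\quad t\ge0.
\end{equation}
If $\delta=\infty$, then $\alpha$ is independent of $\bar R$.
\end{lemma}
\begin{proof}
\textit{\textbf{Step 1. Constants.}} By observability,
\[
\rho:=\frac{\min_{\|z\|=1}\int_0^1\|C\exp(A\tau)z\|\,d\tau}{1+\|C\|\|B\|\|\Gamma\|}>0 .
\]
Since $\|\exp(A\tau)\|\le1$ and $\|u\|\le\|\Gamma\|\|y\|$, variation of constants gives, for $0\le\tau\le1$,
\[
\|C\exp(A\tau)x(t)\|\le\|y(t+\tau)\|+\|C\|\|B\|\|\Gamma\|\!\int_t^{t+1}\!\!\|y\| .
\]
Integrating over $\tau$ yields
\begin{equation}\label{eq:obs}
\int_t^{t+1}\|y\|\,d\tau\ge\rho\|x(t)\| .
\end{equation}
Choose $\eta>0$ small and an integer $T$ large, so that $\max\{1,\|\Gamma\|\}\eta\bar R\le\delta$ and
\begin{multline}\label{eq:choice}
\frac{p\|C\|^2\|\Gamma\|\eta+2\sqrt p\,\|C\|\|A^{-1}\|/T}{1-\sigma}+2p\eta\\
<\rho\sqrt{(1-\sigma)/2}.
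\end{multline}
Take one $\beta$ that satisfies (\ref{eq:beta}) in all channels. Put $\Lambda=\|C\|\|A\|$, define $\eta_1$ and $h$ by (\ref{eq:etah}), and let
\begin{equation}\label{eq:alpha}
\theta=\min\Big\{\frac12,\frac{m\eta_1^2}4\min_jS_j(h)\Big\},\quad\alpha=\frac\theta{2(T+h)}.
\end{equation}
These constants are positive, and they do not involve $\bar R$ if $\delta=\infty$. We will prove that
\begin{equation}\label{eq:contract}
W(T+h)\le(1-\theta)W(0).
\end{equation}
By (\ref{eq:Wd}), we may assume that $W(T)\ge W(0)/2>0$. Let $R=\sqrt{2W(0)/(1-\sigma)}\le\bar R$. Then $\|x\|\le R$ at all times, and $\|x\|^2\ge W(0)$ on $[0,T]$. Writing $\langle\cdot\rangle$ for the average over $[0,T]$, we get from (\ref{eq:obs}) that
\begin{equation}\label{eq:lower}
\langle\|y\|\rangle\ge\rho R\sqrt{(1-\sigma)/2}.
\end{equation}

\textit{\textbf{Step 2. Some output changes sign.}} We claim that some $y_j$ takes a value above $\eta R$ and a value below $-\eta R$ on $[0,T]$. Otherwise, there are signs $\varsigma_j\in\{-1,1\}$ with $\varsigma_jy_j\ge-\eta R$ on $[0,T]$. Let $J_j=\{t\in[0,T]:\varsigma_jy_j(t)>0\}$. By (\ref{eq:bounds}), there is $\Delta_j\in[0,\gamma_j]$ with
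\[
\int_{J_j}u_j\,dt=\Delta_j\int_{J_j}y_j\,dt .
\]
Outside $J_j$, we have $|u_j-\Delta_jy_j|\le\gamma_j|y_j|\le\gamma_j\eta R$. With $\Delta=\diag(\Delta_j)$, this gives
\[
\|\langle u\rangle-\Delta\langle y\rangle\|\le\sqrt p\,\|\Gamma\|\eta R .
\]
Averaging $\dot x=A(x-C^Tu)$ shows that
\[
(I-C^T\Delta C)\langle x\rangle=C^T(\langle u\rangle-\Delta\langle y\rangle)+A^{-1}\frac{x(T)-x(0)}T .
\]
Since $I-C^T\Delta C\ge(1-\sigma)I$, we obtain
\[
\|\langle x\rangle\|\le\frac{\sqrt p\,\|C\|\|\Gamma\|\eta+2\|A^{-1}\|/T}{1-\sigma}R .
\]
Finally, $|y_j|\le\varsigma_jy_j+2\eta R$ implies
\[
\langle\|y\|\rangle\le\sqrt p\,\|C\|\|\langle x\rangle\|+2p\eta R .
\]
By (\ref{eq:choice}), the last two inequalities contradict (\ref{eq:lower}). This proves the claim.

\textit{\textbf{Step 3. The sign change dissipates energy.}} For the channel found in Step 2, there are $0\le s<t\le T$ with $y_j(s)=0$ and $|y_j(t)|\ge\eta R$. At each time, $u=\Theta y$ for a diagonal $\Theta$ with $0\le\Theta\le\Gamma$. Hence $\|x-C^Tu\|\le\|x\|$, and $|\dot y_j|\le\Lambda R$. Apply Lemma~\ref{lem:cross} with $\eta R$ and $\Lambda R$ in place of $\eta$ and $\Lambda$, which leaves $h$ unchanged. Since $R^2\ge2W(0)$,
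\[
E_j(0,T+h)\ge mS_j(h)\eta_1^2R^2/8\ge\theta W(0).
\]
With (\ref{eq:Wd}), this proves (\ref{eq:contract}).

As $W$ is nonincreasing, the argument can be repeated on successive intervals of length $T+h$ with the same constants. Since $\theta\le1/2$, this gives $W(t)\le2\exp(-2\alpha t)W(0)$. Then (\ref{eq:decay}) follows from (\ref{eq:Wb}).
\end{proof}

\begin{theorem}\label{thm:main}
Let $G(s)$ be strictly proper and NI in the sense of Definition~\ref{def:ni}, with a minimal realization $(A,B,C)$. Consider the loop (\ref{eq:loop}) with any positive networks, any positive integrator frequencies, and all $\phi_j$ and $\psi_j$ equal to the identity. The following statements are equivalent.
\begin{enumerate}
\item $\lambda_{max}(G(0)\Gamma)<1$.
\item For $d=0$ and $\nu=0$, all solutions that start in some neighborhood of the origin converge to the origin.
\item For $d=0$ and $\nu=0$, the origin is globally exponentially stable.
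\item The loop is exponentially input-to-state stable. That is, there are $H,\alpha_0>0$ such that all solutions satisfy, for all $t\ge0$,
\begin{multline*}
\|x(t)\|+\|\xi(t)\|\le H\exp(-\alpha_0t)\|x(0)\|\\
+H\big(\|d\|_{[0,t]}+\|\nu\|_{[0,t]}\big).
\end{multline*}
\end{enumerate}
\end{theorem}
\begin{proof}
The implications 4)$\Rightarrow$3)$\Rightarrow$2) are immediate.

2)$\Rightarrow$1). Suppose that $\sigma\ge1$. Let $x(0)$ be an arbitrarily small eigenvector of $C^T\Gamma C$ for the eigenvalue $\sigma$. In each channel, take $\xi^j(0)=\kappa^jy_j(0)$, where $\kappa^j$ is the vector $\kappa$ of that network. Then $g=0$ in every network, and $u(0)=\Gamma y(0)$.

If $\sigma=1$, then $A(x(0)-C^Tu(0))=0$. By Lemma~\ref{lem:mag}, this state is a nonzero equilibrium.

If $\sigma>1$, note that (\ref{eq:greatest}) gives $r(\lambda,\kappa^j|y_j|)=\kappa^j\lambda$ for $0\le\lambda\le|y_j|$. Hence $\Psi_j=\gamma_jy_j^2/2$ at time zero, and $W(0)=\frac12(1-\sigma)\|x(0)\|^2$. Now (\ref{eq:Wb}) and (\ref{eq:Wd}) imply $\|x(t)\|\ge\|x(0)\|$ for all $t$. In both cases, 2) fails.

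1)$\Rightarrow$4). Since $\delta=\infty$, (\ref{eq:decay}) holds with one $\alpha$ for all undisturbed solutions. Choose $T_0>0$ so that all of them satisfy $\|x(T_0)\|\le\|x(0)\|/2$. Given a disturbed solution and a time $t_0$, let $(\tilde x,\tilde\xi)$ be the undisturbed solution with $\tilde x(t_0)=x(t_0)$ and
\[
\tilde\xi^j(t_0)=\sgn(y_j(t_0))\,r\big(|y_j(t_0)|,|\xi^j(t_0)|\big).
\]
This state satisfies (\ref{eq:sector}) by (\ref{eq:greatest}). Since $|\xi^j|=r(|y_j+\nu_j|,|\xi^j|)$ and $r$ is Lipschitz, $|\tilde\xi(t_0)|$ and $|\xi(t_0)|$ differ by at most a constant times $\|\nu(t_0)\|$. By Lemma~\ref{lem:wp}, there is $H_1$, independent of the solution and of $t_0$, such that
\[
\|x(t)-\tilde x(t)\|\le H_1\big(\|d\|_{[0,t]}+\|\nu\|_{[0,t]}\big)
\]
for $t\in[t_0,t_0+T_0]$. At $t=t_0+T_0$, this gives
\[
\|x(t)\|\le\tfrac12\|x(t_0)\|+H_1\big(\|d\|_{[0,t]}+\|\nu\|_{[0,t]}\big).
\]
Summing a geometric series proves the required bound on $x$ at multiples of $T_0$, with $\alpha_0=(\ln2)/T_0$. The comparison with $\tilde x$ and (\ref{eq:decay}) extend it to the intermediate times. The bound on $\xi$ follows from $|\xi^j|\preceq\kappa^j|y_j+\nu_j|$.
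\end{proof}

\begin{theorem}\label{thm:sat}
Consider the plant and networks of Theorem~\ref{thm:main}, with any $\phi_j$ and $\psi_j$ of saturation type and with $d=0$ and $\nu=0$. If $\lambda_{max}(G(0)\Gamma)<1$, then the origin of (\ref{eq:loop}) is globally asymptotically stable. The convergence is exponential, uniformly on each bounded set of initial states.
\end{theorem}
\begin{proof}
By (\ref{eq:Wb}), each bounded set of initial states satisfies the hypothesis of Lemma~\ref{lem:decay} for some $\bar R$. The result follows from (\ref{eq:decay}) and $|\xi^j|\preceq\kappa^j|y_j|$.
\end{proof}

\begin{remark}
For a single HIGS with gain $k_h$, the condition in Theorem~\ref{thm:main} is $k_hG(0)<1$. For a multi-HIGS with gain matrix $K_h$, it is $K_h^{-1}-G(0)>0$. For a cascade of any length, it is $k_1\cdots k_NG(0)<1$, with no ordering of the parameters. For the integral resonant controller with $M<0$, it is $k_hG(0)<1-k_hM$. Although the switching law depends on the derivative of the measured signal, statement 4) requires no bound on $\dot\nu$.
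\end{remark}

\begin{remark}
The sign condition in Definition~\ref{def:net} cannot simply be dropped. Take the NI plant $\dot x=-x+u$, $y=x$, and two elements with $b=(1,1)^T$, $M=0$, $c=(1,-1)^T$, $(k_1,k_2)=(3,5/2)$ and $(\omega_1,\omega_2)=(4,1)$. The DC loop gain is $1/2$. Yet $x=\exp(t)$, $\xi=(3,1)^T\exp(t)$ is a solution, with $\mathcal H_1$ in the gain mode and $\mathcal H_2$ in the integrator mode.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} fails if the HIGS are replaced by linear first-order lags. For $G(s)=1/(s^2+1)$ and the controller $\gamma/(2s+1)^3$, the closed-loop poles solve $(s^2+1)(2s+1)^3=\gamma$. One of them is $\mathrm j+\gamma/(4-22\mathrm j)+O(\gamma^2)$, which is unstable for all small $\gamma>0$. Any cascade of three HIGS with $\gamma<1$ stabilizes this plant exponentially.
\end{remark}

\section{ILLUSTRATIVE EXAMPLE: A MEMS NANOPOSITIONER}\label{sec:ex}
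One axis of a microelectromechanical (MEMS) nanopositioner is approximated in \cite{Shi2022} by the NI model
\[
G(s)=\frac{5.493\times10^8}{s^2+541.6s+5.465\times10^8}.
\]
By Theorem~\ref{thm:main}, a positive network stabilizes this model if and only if $\gamma<5.465/5.493\approx0.9949$. The single HIGS used in \cite{Shi2022} has $k_h=0.4939$. It therefore gives global exponential stability and input-to-state stability for every positive integrator frequency. This justifies treating that frequency as a free tuning parameter, as is done in the example of \cite{Shi2022}.

Next, take three elements with unit gains, connected by
\[
v_1=v_2=e,\qquad v_3=\xi_1+\xi_2,\qquad w=c_3\xi_3,
\]
where $c_3>0$. Then $\gamma=2c_3$, and (\ref{eq:T}) gives $r_i=\min\{\mu_i,\lambda\}$ for $i=1,2$ and $r_3=\min\{\mu_3,r_1+r_2\}$. Evaluating (\ref{eq:V}), we find
\[
V=\frac{c_3}4\Big[\mu_3^2+\big((\mu_3-2\min\{\mu_1,\mu_2\})^+\big)^2\Big].
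\]
The first term equals $w^2/(2\gamma)$, and it is not a storage function by itself. To see this, let $0<\xi_2<\xi_1=e$ and $\xi_3=\xi_1+\xi_2$, and let $e$ fall with $\dot e<-\omega_2e$. Then $\dot w<0$ and $w<\gamma e$, so
\[
\frac d{dt}\frac{w^2}{2\gamma}-e\dot w=\Big(\frac w\gamma-e\Big)\dot w>0 .
\]

With $c_3=0.4$, the loop is globally exponentially stable for all $\omega_1,\omega_2,\omega_3>0$. By Theorem~\ref{thm:sat}, it remains globally asymptotically stable if the sensor and actuator signals are clipped at any positive levels. Both conclusions also hold if the damping coefficient $541.6$ is replaced by zero.

\section{CONCLUSION}\label{sec:con}
Positive networks of HIGS satisfy an NNI dissipation inequality regardless of their size and their positive integrator frequencies. For minimal, strictly proper NI plants without poles at the origin, the DC gain condition is necessary and sufficient for global exponential stability and for input-to-state stability. It is also sufficient for global asymptotic stability under sensor and actuator saturation. The rate (\ref{eq:alpha}) is conservative, and sharper rates would be useful for tuning. Our results do not cover nonlinear plants, or negative feedback around several elements as in \cite[Section V]{ShiIRC}.

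\end{document}
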